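# Locating a Discontinuity in a Density Derivative: The Optimal Rate at Each Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is Hölder smooth of known order $s$ on either side of one unknown point $\tau$, at which its $\nu$th derivative jumps, $1\le\nu<s$. The density may be small or zero near $\tau$. We determine the rate at which $\tau$ can be estimated as an explicit function of the density, under a lower bound on the jump size that every fixed density satisfies for large $n$. One estimator, built from one-sided kernels, attains this rate uniformly. A two-point lower bound, with an alternative from a class with larger constants, matches it at each density. For a fixed density the rate is $n^{-(s-\nu+1)/(2s+1)}$ if the density is positive at $\tau$, and it is faster by a power of $n$ otherwise. After slight undersmoothing, the studentized estimator is asymptotically normal, uniformly over these cases. For a jump in the first derivative at a zero of the density, the estimator attains the exact local minimax constant at the rate $(n\log n)^{-1/2}$.

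*Keywords.* Change point, Hellinger distance, local minimax risk, one-sided kernel, rate of convergence, vanishing density.

*AMS subject classifications.* Primary 62G05, 62G07; Secondary 62G20, 62C20.

## 1. Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $[0,1]$ whose $\nu$th derivative has a jump at an unknown point $\tau$. Huh (2002) estimated $\tau$ by maximizing the difference between right and left kernel estimators of $f^{(\nu)}$. With $f^{(\nu)}$ Lipschitz on each side of $\tau$, his Theorem 2.1 and its corollary give the rate $n^{-1/(2\nu+1)}$ for even $\nu$. For odd $\nu$ they give rates that approach $n^{-(\nu+1)/\{\nu(2\nu+3)\}}$.

Better rates are known for $\nu\ge1$. The results of Neumann (1997) on density deconvolution correspond to the minimax rate $n^{-2/(2\nu+3)}$ in the Lipschitz case. In Gaussian white noise, Goldenshluger, Tsybakov and Zeevi (2006) obtained the minimax rate $n^{-(s-\nu+1)/(2s+1)}$ when the signal is a pure singularity plus a function of smoothness $s$. Goldenshluger *et al.* (2008a, b) developed this theory further, including adaptation. For regression, see Cheng and Raimondo (2008), and Bengs and Holzmann (2019), who proved asymptotic normality and constructed adaptive confidence sets.

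These are worst-case rates. In density estimation the noise decreases with the density itself, so they need not describe a given $f$. For example, $f(x)=4|x-1/2|$ vanishes at its discontinuity point. The limit laws of Huh (2002) are then degenerate, and we shall see that $\tau$ can be estimated at the rate $(n\log n)^{-1/2}$ instead of $n^{-2/5}$. Fast rates are classical when $\tau$ is known to be an endpoint of the support (Woodroofe, 1972; Hall, 1982). Patschkowski and Rohde (2016) studied the analogous gain for estimating a density where it is small. Our aim is to find the optimal rate for $\tau$ at each density, and to attain it without knowing how $f$ behaves near $\tau$.

Fix an integer $\nu\ge1$ and real numbers $s>\nu$, $L>0$ and $0<q<1/2$. Let $k$ be the largest integer strictly below $s$. We write $\mathcal F(L,q)$ for the set of densities on $[0,1]$ that satisfy the following assumption.

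**(A.1)** The density $f$ has $\nu-1$ continuous derivatives. There is a point $\tau=\tau(f)\in[q,1-q]$ such that $f$ is $k$ times differentiable away from $\tau$,
$$|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}\quad\text{whenever }(x-\tau)(y-\tau)>0,$$
and $\Delta=\Delta(f)=f^{(\nu)}_+(\tau)-f^{(\nu)}_-(\tau)\ne0$.

Here $\pm$ denotes one-sided limits. The smoothness assumption of Huh (2002) is the case $s=\nu+1$. We take $\nu$ and $s$ as known. We do not treat $\nu=0$, where the rate $n^{-1}$ is already optimal in parametric models (Ibragimov and Has'minskii, 1981, Chapter V).

Our estimator fits a polynomial on each side of a pilot location and finds where the $(\nu-1)$th derivatives of the two fits cross. The use of a zero crossing in place of a maximum follows Goldenshluger, Tsybakov and Zeevi (2006). For $s>\nu+1$ they exclude a jump in the next derivative, and they remark that smoothness on the two sides separately does not improve on the Lipschitz rate. In the present model it does, even when $f(\tau)>0$.

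Section 2 defines the rate and the estimator, and gives matching upper and lower bounds under a condition on the jump size. Section 3 works out examples. Section 4 contains the proofs.

## 2. Discontinuity Point Estimation

We begin with the rate. Put
$$b_j=\max\{|f_+^{(j)}(\tau)|,|f_-^{(j)}(\tau)|\},\qquad m(r)=\sum_{j=0}^{\nu}b_jr^j .$$
The function $m(r)$ measures the size of $f$ at distance $r$ from $\tau$. Let $h=h_n(f)$ be the positive solution of
$$nh^{2s+1}=m(h),\qquad\text{so that}\quad h\asymp\max_{0\le j\le\nu}(b_j/n)^{1/(2s+1-j)}. \tag{2.1}$$
Define
$$\rho_n(f)=\frac{h^{s-\nu+1}}{|\Delta|\sqrt{\ell_n}},\qquad 
\ell_n=\ell_n(f)=\begin{cases}\log\Big(e+\dfrac{|\Delta|h}{f(\tau)+\sqrt{|\Delta|/n}}\Big),&\nu=1,\\[2mm] 1,&\nu\ge2.\end{cases} \tag{2.2}$$
Write $\Lambda=\log n$ and $\gamma=\min(s-\nu,1)$. Let $\mathcal F_n$ consist of those $f\in\mathcal F(L,q)$ that satisfy

**(A.2)** $\quad|\Delta|\ge\Lambda^{10\nu+5}h^{\gamma}$.

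Since $h=O(n^{-1/(2s+1)})$ uniformly, (A.2) holds for large $n$ whenever $|\Delta|$ is bounded away from zero. It also allows shrinking jumps. The power of $\Lambda$ has not been optimized.

As in Huh (2002), we use one-sided equivalent kernels, but we start from the weight $K(u)=u^{-1}1_{[\epsilon,1]}(u)$, where $0<\epsilon\le1/2$. Let $\boldsymbol S$ be the matrix with entries $\int K(u)u^{i+j}du$, $0\le i,j\le k$, and set
$$(K_0(u),\ldots,K_k(u))^T=\boldsymbol S^{-1}(1,u,\ldots,u^k)^TK(u).$$
Then $\int u^lK_j(u)du=1_{\{l=j\}}$ for $0\le j,l\le k$. The jump of $f^{(j)}$ at $t$ is estimated by a sample mean of
$$W_j(x;t,r,\epsilon)=\frac{j!}{r^{j+1}}\Big\{K_j\Big(\frac{x-t}{r}\Big)-(-1)^jK_j\Big(\frac{t-x}{r}\Big)\Big\}.$$
The estimator involves an undersmoothing factor, whose default value is 1.

**(A.3)** The factor $\theta=\theta_n$ belongs to $\{1,1/2,1/4,\ldots\}$, and $\theta\ge1/\Lambda$.

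Let $n_1=\lceil n/\Lambda\rceil$, $n_2=n-n_1$ and $\kappa=\Lambda^4/n$. Steps 1 and 2 use only $X_1,\ldots,X_{n_1}$.

*Step 1: pilot location.* Let $N(t,r)$ be the proportion of these observations in $[t-r,t+r]$, and let $\widetilde\Delta(t,r)$ be their mean of $W_\nu(X_i;t,r,1/2)$. Consider the pairs with $nt$ an integer, $r\ge2/n$ a power of $1/2$, and $[t-r,t+r]\subset[0,1]$. Call such a pair significant if
$$|\widetilde\Delta(t,r)|>\Lambda r^\gamma+r^{-\nu-1}\sqrt{\kappa\{N(t,r)+\kappa\}}. \tag{2.3}$$
Let $(\tilde\tau,\tilde d)$ be the significant pair with the smallest $r$, ties being resolved by the smallest $t$. If no pair is significant, put $\hat\tau=1/2$.

*Step 2: window.* Let $\tilde h$ be the first $r\in\{2\tilde d,4\tilde d,\ldots\}$ with $nr^{2s+2}\ge N(\tilde\tau,r)$, and put $H=\theta\tilde h$. For $\nu\ge2$ take $\epsilon=1/2$. For $\nu=1$ write $\tilde m(r)=N(\tilde\tau,r)/r$ and take
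$$\epsilon=\min\Big[\frac12,\ \max\Big\{\frac{\tilde d}{H},\frac{\tilde m(2\tilde d)}{\tilde m(H)}\Big\}\Big].$$

*Step 3: crossing point.* Abbreviate $W_j(x)=W_j(x;\tilde\tau,H,\epsilon)$ and put
$$\widehat\Delta_j=\frac1{n_2}\sum_{i>n_1}W_j(X_i),\qquad 
\widehat G(t)=\sum_{j=\nu-1}^k\widehat\Delta_j\frac{(t-\tilde\tau)^{j-\nu+1}}{(j-\nu+1)!}.$$
The estimator $\hat\tau$ is the smallest minimizer of $|\widehat G|$ on $[\tilde\tau-H,\tilde\tau+H]\cap[0,1]$. Its standard error is
$$\hat\sigma=\frac{1}{n_2|\widehat\Delta_\nu|}\Big\{\sum_{i>n_1}W_{\nu-1}(X_i)^2\Big\}^{1/2}.$$
Undefined quantities may be given arbitrary admissible values. The procedure uses neither $L$ nor $q$.

**Theorem 2.1.** *Suppose that (A.3) holds.*

(i) *For each $p\ge1$ there is a constant $C$ such that, for all large $n$ and all $f\in\mathcal F_n$,*
$$\big(E_f|\hat\tau-\tau|^p\big)^{1/p}\le C\theta^{-\nu}\rho_n(f).$$
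*In particular, the choice $\theta=1$ attains the rate $\rho_n(f)$.*

(ii) *If $\theta\to0$, however slowly, then*
$$\sup_{f\in\mathcal F_n}\sup_x\Big|P_f\Big(\frac{\hat\tau-\tau}{\hat\sigma}\le x\Big)-\Phi(x)\Big|\to0,$$
*where $\Phi$ is the standard normal distribution function. Moreover, $\hat\sigma=O_p(\theta^{-\nu}\rho_n(f))$ uniformly over $\mathcal F_n$.*

Part (ii) gives confidence intervals whose asymptotic level is uniform over $\mathcal F_n$, whether or not $f(\tau)=0$.

We next show that $\rho_n(f)$ is the right rate at each $f$. The benchmark is the hardest single alternative to $f$, as in Donoho and Liu (1991) and Cai and Low (2015). Wang and Gao (2026) use such a benchmark for location models.

**Theorem 2.2.** *There are constants $c>0$ and $L'<\infty$, depending only on $(\nu,s,L,q)$, such that the following hold for all large $n$.*

(i) *For every $f\in\mathcal F_n$ there is a density $g\in\mathcal F(L',q/2)$ with $\rho_n(g)\asymp\rho_n(f)$ such that every estimator $T$ satisfies*
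$$\max_{\varphi\in\{f,g\}}P_\varphi\{|T-\tau(\varphi)|\ge c\rho_n(f)\}\ge1/4 .$$

(ii) *Let $s\le\nu+1$. For every $f\in\mathcal F(L,q)$ with $|\Delta|\le ch^\gamma$ there is a density $g\in\mathcal F(L',q/2)$ such that every estimator $T$ satisfies*
$$\max_{\varphi\in\{f,g\}}P_\varphi\{|T-\tau(\varphi)|\ge1/8\}\ge1/4 .$$

Thus, for $s\le\nu+1$ and in particular in the setting of Huh (2002), (A.2) is needed for consistency up to its logarithmic factor. We make no such claim for $s>\nu+1$.

Evaluating (2.2) at a fixed density gives the following corollary.

**Corollary 2.1.** *Fix $f\in\mathcal F(L,q)$, and let $j\in\{0,\ldots,\nu\}$ be the smallest index with $b_j>0$. The rate in Theorems 2.1 and 2.2 is*
$$\rho_n(f)\asymp\begin{cases}(n\log n)^{-1/2},& j=\nu=1,\\ n^{-(s-\nu+1)/(2s+1-j)},&\text{otherwise}.\end{cases}$$

In the first case we can also identify the constant.

**Theorem 2.3.** *Let $\nu=1$ and $\theta=1$.*

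(i) *Along any sequence of densities in $\mathcal F(L,q)$ for which $|\Delta|$ is bounded away from zero and $\ell_n\to\infty$,*
$$\sqrt{n|\Delta|\ell_n}\,(\hat\tau-\tau)\xrightarrow{\mathcal D}\mathcal N(0,1),$$
*and the second moments converge to 1.*

(ii) *Fix $f\in\mathcal F(L,q)$ with $f(\tau)=0$. Let $\mathcal U_n$ be the set of $g\in\mathcal F(3L,q/2)$ for which $\sup|g-f|$, $|\tau(g)-\tau|$ and $|\Delta(g)-\Delta|$ are all at most $n^{-1/2}$. Then*
$$\lim_{n\to\infty}\ n\log n\ \inf_T\sup_{g\in\mathcal U_n}E_g\{T-\tau(g)\}^2=\frac{2s}{(s-1)|\Delta|},$$
*and $T=\hat\tau$ attains this limit.*

For a location family of known shape that rises from its endpoint with slope $\Delta$, the corresponding asymptotic variance is $2/\Delta$ (Woodroofe, 1972). Ignorance of the shape therefore costs the factor $s/(s-1)$, which equals 2 under the Lipschitz assumption.

## 3. Examples

The examples below are calculated from the theorems. We report no simulations. The thresholds in Step 1 were chosen for the proofs and will be conservative in moderate samples.

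Table 3.1 compares the rates under the assumption of Huh (2002). The column $j=0$ is the known worst-case rate. The column $j=\nu$ includes support endpoints, where such rates are familiar from Hall (1982), and also zeros inside the support. For each $\nu$, one estimator attains all the rates in the last three columns.

TABLE 3.1 *Rates for a fixed density when $s=\nu+1$, with $j$ as in Corollary 2.1*

| $\nu$ | Huh (2002) | $j=0$ | $j=2<\nu$ | $j=\nu$ |
|---|---|---|---|---|
| 1 | nearly $n^{-2/5}$ | $n^{-2/5}$ | – | $(n\log n)^{-1/2}$ |
| 2 | $n^{-1/5}$ | $n^{-2/7}$ | – | $n^{-2/5}$ |
| 3 | nearly $n^{-4/27}$ | $n^{-2/9}$ | $n^{-2/7}$ | $n^{-1/3}$ |
| 4 | $n^{-1/9}$ | $n^{-2/11}$ | $n^{-2/9}$ | $n^{-2/7}$ |

To see the transition between the columns, let $\nu=1$, $s=2$ and
$$f(x)=a+4(1-a)|x-1/2|,\qquad a=n^{-\alpha}/2.$$
Here $\Delta=8(1-a)$ and $h\asymp\max\{n^{-(1+\alpha)/5},n^{-1/4}\}$. For $0\le\alpha\le1/4$ the optimal rate is $n^{-2(1+\alpha)/5}$, which moves from $n^{-2/5}$ to $n^{-1/2}$. For $\alpha>1/4$ a logarithm appears, and Theorem 2.3(i) gives
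$$n\log n\ E(\hat\tau-\tau)^2\to\frac1{8\min(\alpha,1/2)-2}.$$

## 4. Proofs

Throughout, $n$ is large. Unless stated otherwise, $f\in\mathcal F_n$, and the relations $\lesssim$, $\asymp$, $O$ and $o$ are uniform in $f$, with constants depending on $(\nu,s,L,q)$.

On each side of $\tau$, a density in $\mathcal F(L,q)$ is within $L$ of a polynomial of degree $k$, and its integral is at most 1. Its derivatives up to order $k$ are therefore uniformly bounded, and $h\lesssim n^{-1/(2s+1)}$.

Let $D$ be the right Taylor polynomial of degree $k$ of $f$ at $\tau$ minus the left one. Then
$$D^{(j)}(\tau)=0\quad(j<\nu),\qquad D^{(\nu)}(x)=\Delta+O(|x-\tau|^\gamma). \tag{4.1}$$
If $|t-\tau|\le\epsilon r$ and $[t-r,t+r]\subset[0,1]$, the two parts of $W_j$ are supported on opposite sides of $\tau$. The moment conditions then give
$$EW_j(X_1;t,r,\epsilon)=D^{(j)}(t)+O\Big(r^{s-j}\int|K_j(u)|u^sdu\Big). \tag{4.2}$$
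We shall often use
$$m(r)\le m(Ar)\le A^\nu m(r)\quad(A\ge1),\qquad m(r)\ge|\Delta|r^\nu/2. \tag{4.3}$$
Since $2s+1-\nu\ge2$, it follows that
$$nr^{2s+1}/m(r)\le(r/h)^2\quad(r\le h),\qquad nr^{2s+1}/m(r)\ge(r/h)^2\quad(r\ge h). \tag{4.4}$$

Define $d$ by $n\Delta^2d^{2\nu+1}=m(d)$. The decreasing function $m(r)/(nr^{2\nu+1})$ equals $\Delta^2$ at $d$ and $h^{2(s-\nu)}$ at $h$. Hence (A.2) and (4.3) yield
$$h/d\ge(|\Delta|h^{\nu-s})^{2/(2\nu+1)}\ge\Lambda^{10},\qquad n|\Delta|d^{\nu+1}\ge1/2. \tag{4.5}$$
In particular, $d\gtrsim n^{-1/2}$.

Three lemmas prepare for Theorem 2.1.

**Lemma 4.1.** *Let $0<r\le\Lambda h$, and fix $c_0>0$.*

(i) *We have $f(x)\lesssim m(r)$ for $|x-\tau|\le r$. If $I_-\subset[\tau-r,\tau]$ and $I_+\subset[\tau,\tau+r]$ are intervals of length at least $c_0r$, then $\int_{I_-\cup I_+}f\gtrsim rm(r)$, with a constant depending also on $c_0$.*

(ii) *If $\nu=1$, then $b_1r\le b_0+2|\Delta|r$, and*
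$$m(r)\asymp b_0+|\Delta|r,\qquad m(d)\asymp b_0+\sqrt{|\Delta|/n},\qquad e^{\ell_n}\asymp m(h)/m(d)\le h/d.$$

*Proof.* Let $P_\pm$ be the one-sided Taylor polynomials of degree $\nu$. Within distance $r$ of $\tau$ their remainders are $O(r^{\nu+\gamma})$, which is $o(|\Delta|r^\nu)=o(m(r))$ by (A.2). This gives the upper bound in (i). Equivalence of norms on polynomials gives
$$\int_{I_\pm}|P_\pm|\gtrsim r\sum_{j\le\nu}|f_\pm^{(j)}(\tau)|r^j.$$
Since $f\ge|P_\pm|-o(m(r))$ on $I_\pm$, the lower bound follows.

For (ii), the inequalities $f(\tau\pm r)\ge0$ imply $rf'_+(\tau)\ge-b_0-|\Delta|r$ and $rf'_-(\tau)\le b_0+|\Delta|r$. The two slopes differ by $\Delta$, so $b_1r\le b_0+2|\Delta|r$. Hence $m(r)\asymp b_0+|\Delta|r$.

Put $y=|\Delta|d$ and $y_0=\sqrt{|\Delta|/n}$. The definition of $d$ gives $y^3\asymp y_0^2(b_0+y)$, so $y_0\lesssim y\lesssim y_0+b_0$. Therefore $m(d)\asymp b_0+y_0$ and $m(h)\asymp b_0+y_0+|\Delta|h$. Together with (4.3), this proves the remaining assertions. □

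**Lemma 4.2.** *Let $\ell=\log(1/\epsilon)$. There is a number $\ell'$ with $\ell'\asymp\ell$ and $\ell'=\ell+O(1)$ such that, uniformly in $\epsilon\le1/2$ and $u\in[\epsilon,1]$,*
$$K_0(u)=\frac{1+O(u)}{\ell'u},\qquad |K_j(u)|\lesssim1+\frac1{\ell u}\quad(1\le j\le k).$$

*Proof.* Partition $\boldsymbol S=\begin{pmatrix}\ell&\boldsymbol a^T\\ \boldsymbol a&\boldsymbol B\end{pmatrix}$. The vector $\boldsymbol a$ is bounded. The matrix $\boldsymbol B$ dominates its positive definite value at $\epsilon=1/2$, so $\boldsymbol B^{-1}$ is bounded. Thus $\ell'=\ell-\boldsymbol a^T\boldsymbol B^{-1}\boldsymbol a=\ell+O(1)$.

The number $\ell'$ is the minimum of $\int P^2K$ over polynomials of degree at most $k$ with $P(0)=1$. It is therefore at least its positive value at $\epsilon=1/2$, and $\ell'\asymp\ell$. With $\boldsymbol u=(u,\ldots,u^k)^T$, block inversion gives
$$uK_0(u)=(1-\boldsymbol a^T\boldsymbol B^{-1}\boldsymbol u)/\ell',\qquad (uK_j(u))_{j=1}^k=\boldsymbol B^{-1}\{\boldsymbol u-\boldsymbol a\,uK_0(u)\}.$$
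Both claims follow. □

**Lemma 4.3.** *There is an event $\mathcal E$, determined by $X_1,\ldots,X_{n_1}$, with $P(\mathcal E^c)\le e^{-c\Lambda^2}$ for some $c>0$, on which*
$$|\tilde\tau-\tau|\le\tilde d\lesssim\Lambda^{-6}H,\qquad n\tilde d\,m(\tilde d)\gtrsim\Lambda^4,\qquad H\asymp\theta h, \tag{4.6}$$
$$\epsilon H\ge\tilde d,\qquad \epsilon m(H)\gtrsim m(\tilde d),\qquad \theta\ell_n\lesssim\ell\le\Lambda. \tag{4.7}$$
*Under the conditions of Theorem 2.3(i), also $\ell/\ell_n\to1$ uniformly on $\mathcal E$.*

*Proof.* Let $M(t,r)=EN(t,r)$. The summands of $N$ and of $r^{\nu+1}\widetilde\Delta$ are bounded and have second moments $O(M)$. Apply Bernstein's inequality to each of the $O(n\Lambda)$ pairs in Step 1. This gives an event $\mathcal E$ of the stated probability on which, for all pairs,
$$|N-M|+r^{\nu+1}|\widetilde\Delta-E\widetilde\Delta|\lesssim\sqrt{M\Lambda^3/n}+\Lambda^3/n=o\big(\sqrt{\kappa(M+\kappa)}\big).$$
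In particular, $N+\kappa=(1+o(1))(M+\kappa)$. We work on $\mathcal E$.

If $|t-\tau|>r$, then $E\widetilde\Delta=O(r^\gamma)$ and the pair is not significant. Now take the dyadic $r\in[\Lambda^3d,2\Lambda^3d)$ and a grid point $t$ nearest to $\tau$. By (4.1) and (4.2), $E\widetilde\Delta=\Delta(1+o(1))$. By Lemma 4.1, (4.3) and (4.5),
$$r^{-2\nu-2}\kappa M\lesssim\Lambda^4(d/r)^{\nu+1}\Delta^2\le\Lambda^{-2}\Delta^2,\qquad r^{-\nu-1}\kappa\le2\Lambda^{-2}|\Delta|.$$
Also $\Lambda r^\gamma=o(|\Delta|)$. This pair is therefore significant, and $|\tilde\tau-\tau|\le\tilde d\le2\Lambda^3d$.

We always have $|\widetilde\Delta|\lesssim r^{-\nu-1}N$. Significance thus forces $N\gtrsim\kappa$, and hence $M\gtrsim\kappa$. By Lemma 4.1, $\tilde d\,m(\tilde d)\gtrsim\kappa$, and
$$N(\tilde\tau,r)\asymp M(\tilde\tau,r)\asymp rm(r)\qquad\text{for dyadic }r\in[2\tilde d,\Lambda h/2].$$
Now (4.4) gives $\tilde h\asymp h$. With (4.5) and (A.3), this proves (4.6).

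For $\nu\ge2$, (4.7) is immediate. Let $\nu=1$. Since $\tilde d/H\le m(\tilde d)/m(H)\le1$, we have $\epsilon\asymp m(\tilde d)/m(H)$ and $\epsilon\ge\tilde d/H\ge1/n$. It remains to compare $\ell$ with $\ell_n$.

Put $\ell^*=\log\{m(h)/m(\tilde d)\}$. Then
$$\ell^*-\log(1/\theta)-O(1)\le\ell\le\ell^*+O(1).$$
We have $m(\tilde d)\ge b_0$ and $m(\tilde d)^2\ge|\Delta|\tilde d\,m(\tilde d)/2\gtrsim|\Delta|/n$. Lemma 4.1(ii) therefore gives $\ell^*\le\ell_n+O(1)$.

If $b_1\tilde d\le b_0$, then $m(\tilde d)\le2m(d)$. Otherwise $m(h)/m(\tilde d)\ge h/(2\tilde d)\ge h/(4\Lambda^3d)$. In both cases Lemma 4.1(ii) gives
$$\ell^*\ge\Big\{1-\frac{3\log\Lambda}{\log(h/d)}\Big\}\ell_n-O(1).$$
By (4.5), the factor in braces is at least $0.7$, and it tends to 1 if $|\Delta|$ is bounded away from zero. As $\ell\ge\log2$, the assertions follow. □

**Proof of Theorem 2.1.** Condition on a pilot sample in $\mathcal E$. Put
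$$v_j^2=\frac{m(H)}{nH^{2j+1}},\qquad v=\frac{v_{\nu-1}}{\sqrt\ell}.$$
By (4.3), (4.4) and (4.6), $H^{s-j}\lesssim\theta v_j$ and $v_j\lesssim\theta^{-j-1/2}h^{s-j}$. Using (4.7), (A.2) and (A.3), we obtain
$$v\lesssim\theta^{-\nu}|\Delta|\rho_n(f),\qquad \Lambda v_\nu=o(|\Delta|). \tag{4.8}$$

Write $\widehat\Delta_j-D^{(j)}(\tilde\tau)=\beta_j+\xi_j$, where $\beta_j$ is the conditional bias. By (4.2) and Lemma 4.2,
$$|\beta_j|\lesssim\theta v_j,\qquad|\beta_{\nu-1}|\lesssim\theta v/\sqrt\ell. \tag{4.9}$$
Here and below, recall that $\ell=\log2$ when $\nu\ge2$.

Let $\bar f(u)=f(\tilde\tau+Hu)+f(\tilde\tau-Hu)$. Lemma 4.1 gives $\bar f(u)\lesssim m(Hu)$ on $[\epsilon,1]$. Moreover,
$$\int_\epsilon^1u^{-2}m(Hu)\,du\lesssim\ell\,m(H).$$
This is clear for $\nu\ge2$. For $\nu=1$ the integral is at most $b_0/\epsilon+b_1H\ell$, and (4.7) applies.

Since $EW_j^2=(j!)^2H^{-2j-1}\int K_j^2\bar f$, Lemma 4.2 now gives
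$$EW_j^2/n_2\lesssim v_j^2,\qquad V^2:=EW_{\nu-1}^2/n_2\lesssim v^2.$$
By (4.6) and (4.7), $n\epsilon^2Hm(H)\gtrsim\Lambda^4$. Therefore
$$\frac{\sup|W_j|}{n_2}\lesssim\frac1{nH^{j+1}\epsilon\ell}\lesssim\frac{v_j}{\ell\Lambda^2}. \tag{4.10}$$
Bernstein's inequality yields $E|\xi_{\nu-1}|^p\le C_pv^p$. It also shows that the event $\mathcal E'=\{|\xi_j|\le\Lambda v_j,\ \nu-1\le j\le k\}$ fails with probability $O(e^{-c\Lambda^2})$.

On $\mathcal E'$ we have $|\widehat\Delta_j-D^{(j)}(\tilde\tau)|\lesssim\Lambda v_\nu H^{\nu-j}$. Compare $\widehat G$ with the Taylor expansion of $D^{(\nu-1)}$ at $\tilde\tau$. By (4.1), (4.8) and (A.2),
$$\widehat G'(t)=\Delta(1+o(1))\quad\text{for }|t-\tilde\tau|\le H,\qquad \widehat G(\tau)=o(|\Delta|H).$$
Since $|\tau-\tilde\tau|=o(H)$, the polynomial $\widehat G$ has exactly one zero in the search interval, and this zero is $\hat\tau$. Furthermore,
$$\widehat G(\tau)=\xi_{\nu-1}+\beta_{\nu-1}+O(\Lambda v_{\nu-1}\tilde d/H),$$
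where the last term is $o(v)$ by (4.6) and (4.7). The mean value theorem gives, on $\mathcal E'$,
$$\hat\tau-\tau=-\frac{1+o(1)}{\Delta}\{\xi_{\nu-1}+\beta_{\nu-1}+o(v)\}. \tag{4.11}$$

The exceptional events contribute $O(e^{-c\Lambda^2})$ to the $p$th moment. This is negligible, because $h\gtrsim n^{-1/2}$ and $\ell_n\lesssim\Lambda$, so that $\rho_n(f)$ exceeds a fixed negative power of $n$. Part (i) follows from (4.8), (4.9) and (4.11).

For (ii) we first show that $V\gtrsim v$. Divide $[\epsilon,1]$ into intervals $[a,a']$ with $2\le a'/a\le4$. On each of them, Markov's inequality for polynomials shows that $|uK_{\nu-1}(u)|$ is at least half its maximum on a subinterval of length $\gtrsim a$. Apply Lemma 4.1(i), with $r=5Ha$, to the two images of this subinterval under $u\mapsto\tilde\tau\pm Hu$. Summing over the intervals and then using the Cauchy–Schwarz inequality with $\int u^{\nu-1}K_{\nu-1}=1$, we get
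$$\int K_{\nu-1}^2\bar f\gtrsim\int K_{\nu-1}^2(u)m(Hu)\,du\ge\Big\{\int_\epsilon^1\frac{u^{2\nu-2}}{m(Hu)}du\Big\}^{-1}\ge\frac{m(H)}{\ell}.$$
The last step uses $m(Hu)\ge u^\nu m(H)$. Thus $V\asymp v$, for any $\theta$ allowed by (A.3).

The support of $W_{\nu-1}$ has probability $O(H)=o(1)$, so $\operatorname{Var}\xi_{\nu-1}=V^2(1+o(1))$. By (4.10) and the Berry–Esseen theorem, $\xi_{\nu-1}/V$ tends to $\mathcal N(0,1)$ uniformly.

The statistic $n_2^{-2}\sum W_{\nu-1}(X_i)^2$ has mean $V^2$ and, by (4.10), variance $o(V^4)$. Also $\widehat\Delta_\nu=\widehat G'(\tilde\tau)=\Delta(1+o(1))$ on $\mathcal E'$. Hence $\hat\sigma=(1+o_p(1))V/|\Delta|$. If $\theta\to0$, then $\beta_{\nu-1}=o(V)$, and (ii) follows from (4.8) and (4.11). □

For the lower bound we must perturb a given density, which may have zeros close to $\tau$. The next lemma corrects a perturbation by a polynomial so that it is small wherever $f$ is small. Its interpolation nodes are weighted Fekete points, a classical device (see Saff and Totik, 1997). From now on $\|\cdot\|$ is the essential supremum on $[-r,r]$.

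**Lemma 4.4.** *Let $j\ge1$ and $b>0$. Let $f\ge0$ and $\phi$ be functions on $[-r,r]$ with Lipschitz $(j-1)$th derivatives. Suppose that $f^{(j)}\ge b$ almost everywhere, or $f^{(j)}\le-b$ almost everywhere. Let $i=j$, or $i=j-1\ge1$. Then there is a polynomial $Q$ of degree less than $j$ such that, on $[-r,r]$,*
$$|\phi-Q|\le C_jr^i\|\phi^{(i)}\|,\qquad |\phi-Q|\le(j+1)\|\phi^{(j)}\|\frac fb,\qquad(\phi-Q)^2\le C_jr^{2i-j}\|\phi^{(i)}\|^2\frac fb .$$
*For $i=j=0$ and $f\ge b$, the same bounds hold with $Q=0$.*

*Proof.* The last statement is obvious. Let $j\ge1$ and $\eta>0$, and put $f_\eta=f+\eta$. Choose $x_1,\ldots,x_j\in[-r,r]$ to maximize
$$\prod_{l<l'}|x_l-x_{l'}|\Big/\prod_lf_\eta(x_l).$$
These points are distinct. Let $x_0=x$ be any other point, and put $\Pi_l=\prod_{l'\ne l}|x_l-x_{l'}|$, with $0\le l,l'\le j$. Replacing $x_l$ by $x$ cannot increase the maximand, so $f_\eta(x_l)/\Pi_l\le f_\eta(x)/\Pi_0$.

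A divided difference of order $j$ is an average of the $j$th derivative divided by $j!$. Hence
$$\frac b{j!}\le|f_\eta[x_0,\ldots,x_j]|\le\sum_{l=0}^j\frac{f_\eta(x_l)}{\Pi_l}\le(j+1)\frac{f_\eta(x)}{\Pi_0}. \tag{4.12}$$

Let $Q$ interpolate $\phi$ at $x_1,\ldots,x_j$, so that $|\phi(x)-Q(x)|=|\phi[x_0,\ldots,x_j]|\,\Pi_0$. Let $w\le2r$ be the diameter of $\{x_0,\ldots,x_j\}$. Then
$$\Pi_0\le w^j,\qquad|\phi[x_0,\ldots,x_j]|\le\|\phi^{(j)}\|/j!,\qquad|\phi[x_0,\ldots,x_j]|\le2\|\phi^{(i)}\|w^{i-j}.$$
For $i=j-1$, the last bound follows from the recursion for divided differences at the two extreme nodes. Combining these bounds with (4.12), and noting that $2i\ge j$, gives the three inequalities with $f_\eta$ in place of $f$. The polynomials $Q$ are bounded uniformly in $\eta$, so we may let $\eta\to0$ along a subsequence. □

**Proof of Theorem 2.2.** Translate so that $\tau=0$. We construct a nonnegative function $g_0$ and put $g=g_0/z$, where $z=\int g_0$. Let
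$$\mathcal H^2=\int(\sqrt{g_0}-\sqrt f)^2.$$
Then $|\sqrt z-1|\le\mathcal H$ and $\int(\sqrt g-\sqrt f)^2\le4\mathcal H^2$. If $n\mathcal H^2\le1/16$, the total variation distance between the two laws of the sample is at most $1/2$. Every estimator then errs by at least $|\tau(g)|/2$ with probability at least $1/4$ under one of the two densities.

Fix a smooth function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{(-1,1)}$, and write $\chi_r=\chi(\cdot/r)$. Let $[\varphi]$ denote the Hölder constant of order $s-k$ of $\varphi^{(k)}$. Taylor's formula, equivalence of norms on polynomials and scaling give
$$r^i\|\varphi^{(i)}\|\lesssim\|\varphi\|+r^s[\varphi]\quad(i\le k),\qquad[\chi_r\varphi]\lesssim r^{-s}\|\varphi\|+[\varphi]. \tag{4.13}$$
Put $J=D1_{(0,\infty)}$ and $f_0=f-J$. Then $f_0$ has $k$ continuous derivatives, and $[f_0]\le2L$.

We next choose a scale at which one term of $m$ dominates. Let $A=4\nu$. Two nonzero terms of $m(r)$ are within a factor $A$ of each other only when $\log r$ lies in an interval of length at most $2\log A$. Hence there are $r\in[A^{-(\nu+1)^2}h,h]$ and $j\le\nu$ with
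$$b_ir^i\le b_jr^j/(4\nu)\quad(i\le\nu,\ i\ne j). \tag{4.14}$$
In particular, $b_jr^j\asymp m(h)$.

*Part (i).* Let $|\delta|=c_1\rho_n(f)$, where $c_1\le1$ is a small constant. Then $|\Delta\delta|h^{\nu-1}\le c_1h^s$, and $\delta=o(r)$ by (A.2). Set
$$\phi=J(\cdot-\delta)-J,\qquad g_0=f+\chi_r(\phi-Q). \tag{4.15}$$
By (4.1), $\|\phi^{(i)}\|\lesssim|\Delta\delta|r^{\nu-1-i}$ for $i<\nu$, and $\|\phi^{(\nu)}\|\le4|\Delta|$. The function $Q$ will satisfy
$$\|Q\|\lesssim|\Delta\delta|r^{\nu-1},\qquad[Q]\le4L. \tag{4.16}$$

To check smoothness, write
$$g_0=f_0+J(\cdot-\delta)-(1-\chi_r)\phi-\chi_rQ.$$
The function $(1-\chi_r)\phi$ vanishes for $x\le r/2$. For $x\ge r/4$ it equals $R-\chi_rR$, where $R=D(\cdot-\delta)-D$ is a polynomial with $[R]=0$ and $\|R\|\lesssim|\Delta\delta|r^{\nu-1}$. Thus $g_0$ has its discontinuity point at $\delta$, with jump $\Delta$. By (4.13), its Hölder constant on either side is at most
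$$2L+O\big(|\Delta\delta|r^{\nu-1-s}+[Q]\big)=O(1). \tag{4.17}$$
We now choose $Q$, check that $g_0\ge0$, and bound $\mathcal H$.

*Case 1: $j<\nu$, or $j=\nu\ge2$ and $b_\nu\ge8(\nu+1)|\Delta|$.* By (4.14), Taylor's formula and (A.2), $f^{(j)}$ has constant sign on $[-r,r]$ and modulus at least $b_j/2$. Take $Q$ from Lemma 4.4 with $b=b_j/2$ and $i=\min(j,\nu-1)$.

The first bound of the lemma gives (4.16). The second gives $|\phi-Q|\le f$. Indeed, the multiplier of $f$ is $O(|\delta|/r)$ if $j<\nu$, and it is at most $8(\nu+1)|\Delta|/b_\nu$ if $j=\nu$. Hence $g_0\ge0$. The third bound gives
$$\mathcal H^2\le\int_{[-r,r]\cap\{f>0\}}\frac{(\phi-Q)^2}f\lesssim\frac{\Delta^2\delta^2h^{2\nu-1}}{m(h)}\le\frac{c_1^2}n .$$

*Case 2: $j=\nu\ge2$ and $b_\nu<8(\nu+1)|\Delta|$.* Now $m(h)\asymp|\Delta|h^\nu$. On $[-3r,3r]$ we have $|f'|\le Br$ and $|f''|\le B$ almost everywhere, for some $B\asymp|\Delta|r^{\nu-2}$. Take $Q=f_0-f_0(\cdot-\delta)$. Then $\phi-Q=f(\cdot-\delta)-f$, so (4.16) holds and
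$$g_0=(1-\chi_r)f+\chi_rf(\cdot-\delta)\ge0.$$
For $|x|\le2r$, the argument of Glaeser (1963) gives
$$0\le f\big(x-f'(x)/B\big)\le f(x)-f'(x)^2/(2B).$$
Thus $\sqrt f$ is Lipschitz on $[-2r,2r]$ with constant $\sqrt{B/2}$. As $g_0$ lies between $f$ and $f(\cdot-\delta)$,
$$\mathcal H^2\le Br\delta^2\asymp\Delta^2\delta^2h^{2\nu-1}/m(h)\le c_1^2/n .$$

*Case 3: $j=\nu=1$.* Here $b_0\le b_1r/4$, and Lemma 4.1(ii) gives $b_1\asymp|\Delta|$. On a side where the slope has modulus $b_1$, the density must increase away from 0, since otherwise it would be negative at distance $r$. After a reflection we may assume that $f'_+(0)=b_1$. Then $\Delta>0$ and $f(x)\ge b_0+\Delta x/4$ on $[0,r]$.

Take $\delta<0$ and $Q=0$. On $[-r,r]$ we have $0\le\phi\le2\Delta|\delta|$, and $\phi$ vanishes to the left of $\delta$. So $g_0\ge0$. From $(\sqrt{f+\phi}-\sqrt f)^2\le\min(\phi,\phi^2/f)$ we obtain
$$\mathcal H^2\le4\Delta\delta^2+16\Delta\delta^2\log\frac{4b_0+\Delta r}{4b_0+\Delta|\delta|}.$$
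In this case $m(h)\asymp\Delta h$, so $h^{2s}\asymp\Delta/n$ and $\Delta|\delta|\asymp c_1\sqrt{\Delta/(n\ell_n)}$. The logarithm is therefore at most $\ell_n+\log(\sqrt{\ell_n}/c_1)+O(1)$. Consequently $n\mathcal H^2\lesssim c_1^2\log(e/c_1)$.

In all three cases, a sufficiently small $c_1$ gives $n\mathcal H^2\le1/16$, and then $z\to1$.

It remains to compare the rates of $f$ and $g$. For $i\le\nu$, (4.13) and (4.16) give
$$g^{(i)}_{0,\pm}(\delta)-f_\pm^{(i)}(0)=f_0^{(i)}(\delta)-f_0^{(i)}(0)-Q^{(i)}(\delta)=o\{m(h)/h^i\}.$$
With (4.4), this shows that $h_n(g)/h\to1$. Also $\Delta(g)=\Delta/z$.

Let $\nu=1$. In Case 1, both $f(0)$ and $g(\delta)$ are of order $m(h)$, so both logarithmic factors are bounded. In Case 3, $|g_0(\delta)-f(0)|\lesssim\Delta|\delta|\lesssim\sqrt{\Delta/n}$, so $\ell_n(g)=\ell_n(f)+O(1)$. Hence $\rho_n(g)\asymp\rho_n(f)$ for every $\nu$.

*Part (ii).* Here (A.2) is not assumed, $k=\nu$, $D(x)=\Delta x^\nu/\nu!$, and $|\Delta|h^\nu\le ch^s$ with $c\le1$. We first remove the discontinuity. Let $A_1$ be a large constant.

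Suppose that $m(h)\ge A_1h^s$, so that $b_jr^j\gtrsim A_1r^s$. For $A_1$ large enough, (4.14) shows that $f^{(j)}$ has constant sign and modulus at least $b_j/2$ on $[-r,r]$, and also $\|J^{(j)}\|\le b_j/(2\nu+2)$. Apply Lemma 4.4 with $\phi=-J$ and $i=j$, and put
$$g_0=f+\chi_r(\phi-Q)=f_0+(1-\chi_r)J-\chi_rQ.$$
Then $g_0\ge0$, $[g_0]=O(1)$ by (4.13), and $\mathcal H^2\lesssim\Delta^2h^{2\nu+1}/m(h)\le c^2/n$.

Suppose instead that $m(h)<A_1h^s$. Then $nh^{s+1}<A_1$ and $f\lesssim h^s$ on $[-h,h]$. Take $g_0=(1-\chi_{c_2h})f$ with a small constant $c_2$. This gives $\mathcal H^2\lesssim c_2/n$, and (4.13) bounds $[g_0]$ by a constant depending on $c_2$.

In both cases we can arrange that $n\mathcal H^2\le1/32$. In the original coordinates, let $\tau'$ be one of $q/2$ and $1-q/2$ at distance at least $1/4$ from $\tau$. Add $\eta(x-\tau')_+^\nu$ to $g_0$, with $\eta>0$ so small that $n\mathcal H^2\le1/16$. Normalizing gives the required $g$. □

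**Proof of Theorem 2.3.** (i) Assumption (A.2) holds for large $n$, and we use the notation of the proof of Theorem 2.1. Since $\ell_n\to\infty$, we have $b_0=o(|\Delta|h)$ and $m(H)\asymp|\Delta|H$. On $\mathcal E$, Taylor's formula gives, for $u\in[\epsilon,1]$,
$$\bar f(u)=\Delta Hu+O\{m(\tilde d)+(Hu)^{1+\gamma}\},$$
where $m(\tilde d)\lesssim\epsilon|\Delta|H$ by (4.7). Lemma 4.2 therefore yields
$$V^2=\frac1{n_2H}\int K_0^2\bar f=\frac{\Delta\ell+O(|\Delta|)}{n_2\ell'^2}.$$
By Lemma 4.3, $\ell/\ell_n\to1$. Hence $\Delta>0$ for large $n$, and $V^2\sim\Delta/(n\ell_n)$.

By (4.9), $\beta_0=o(V)$. The normal limit follows from (4.11) and the normal limit of $\xi_0/V$. Finally, $\rho_n(f)^2\asymp(n\Delta\ell_n)^{-1}$, so Theorem 2.1(i) with $p=4$ gives uniform integrability of the squares.

(ii) Uniformly over $g\in\mathcal U_n$, we have $g(\tau(g))=O(n^{-1/2})$ and $\Delta(g)\to\Delta$. Thus $h_n(g)\asymp n^{-1/(2s)}$ and
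$$\ell_n(g)=\frac{s-1}{2s}\Lambda+O(1).$$
Part (i), applied in $\mathcal F(3L,q/2)$ to arbitrary sequences $g_n\in\mathcal U_n$, shows that the normalized maximal risk of $\hat\tau$ has the stated limit.

For the lower bound, translate so that $\tau=0$. Put $a_+=f'_+(0)$ and $a_-=-f'_-(0)$. Both are nonnegative, and $\Delta=a_++a_-$. After a reflection, $a_+>0$. Let
$$r=n^{-1/(2s)},\qquad\eta=n^{-1/2}\Lambda^{-1/8},\qquad\delta_n=n^{-1/2}\Lambda^{-1/4}.$$
For $|\delta|\le\delta_n$, let $g_\delta$ be the density proportional to
$$f+\eta+\chi_r\{J(\cdot-\delta)-J+a_-\delta\}. \tag{4.18}$$
The last term is $O(\delta_n)=o(\eta)$. So (4.18) equals $(f+\eta)(1+o(1))$ uniformly, and its integral is $1+O(\eta)$. The calculation leading to (4.17), with $Q=-a_-\delta$, bounds its one-sided Hölder constants by $2L+O(\delta_nr^{-s})=2L+o(1)$. Hence $g_\delta\in\mathcal U_n$ and $\tau(g_\delta)=\delta$.

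The function (4.18) is Lipschitz in $\delta$. Its derivative is $a_-\chi_r(x)$ for $x<\delta$, and $-(a_++o(1))\chi_r(x)$ for $x>\delta$. Normalization only centers the score. Therefore the Fisher information satisfies, uniformly in $\delta$,
$$I(\delta)\le(1+o(1))\sum_\pm\int_0^r\frac{a_\pm^2\,dx}{\eta+a_\pm x}+O(\delta_n/\eta)=(1+o(1))\,\Delta\,\frac{s-1}{2s}\Lambda.$$
If $a_-=0$, the corresponding integral is zero.

The prior $\delta_n^{-1}\cos^2\{\pi\delta/(2\delta_n)\}$ on $[-\delta_n,\delta_n]$ has Fisher information $\pi^2/\delta_n^2$. The van Trees inequality (Gill and Levit, 1995) then gives, for every estimator $T$,
$$\sup_{|\delta|\le\delta_n}E_{g_\delta}(T-\delta)^2\ge\Big\{n\sup_\delta I(\delta)+\pi^2/\delta_n^2\Big\}^{-1}.$$
Since $\delta_n^{-2}=o(n\Lambda)$, the lower bound follows. □
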